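# On the Independence Needed for Convergence of Smoothed Functional Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Gaussian smoothed functional algorithm with expanding truncations tolerates biased and dependent observation noise that is independent of the perturbations. We determine how much independence is needed, for nonanticipating noise and continuously differentiable objectives with a single stationary point and a polynomially bounded gradient. Independence of each noise value separately is insufficient for all admissible step sizes $a_k$ and smoothing radii $b_k$. Suppose instead that any $m_k\ge2$ noise values from time $k$ on are jointly independent of the perturbations, that $a_k\ge c/k$, and that $a_k,b_k,m_k$ change by bounded factors when $k$ at most doubles. Then the algorithm converges almost surely for every such noise with bounded second moments if and only if
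$$\sum_k \frac{a_k^2}{b_k^2}\log^2\Big(2+\frac1{a_km_k^2}\Big)<\infty .$$
Exact criteria are also given for bounded noise when $m_k$ is constant. The main tool is a sharp maximal inequality that interpolates between those of Kolmogorov and Rademacher–Menshov.

*Keywords:* Stochastic optimization, smoothed functional estimate, arbitrary noise, limited independence, maximal inequality, strong consistency.

## 1. INTRODUCTION

Many problems in control and learning require minimizing a function $f:\mathbb R^d\to\mathbb R$ from noisy values. The procedure of Kiefer and Wolfowitz (1952) takes differences along all coordinates. The smoothed functional (SF) method of Katkovnik and Kulchitsky (1972) and the simultaneous perturbation method of Spall (1992) use one random direction instead.

Randomization has a second benefit. The noise is multiplied by a symmetric perturbation, so it need be neither centered nor independent over time. This was exploited by Chen et al. (1999), Granichin (2002) and Akhavan et al. (2020). Some independence between the noise and the perturbations is then essential.

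Chen and Gao (2015) studied the Gaussian SF algorithm with the expanding truncations of Chen (2002). Their convergence theorem assumes a pathwise noise condition. Their Remark 1, which refers to Chen et al. (1999), offers a verifiable substitute: $\sum a_k^2/b_k^2<\infty$, each noise value is independent of the perturbations drawn so far, and the noise is bounded or has bounded second moments. This suffices if the noise sequence *as a whole* is independent of the perturbations. We ask how far that joint independence can be relaxed.

The closest probabilistic results concern random walks with limited independence. Narayanan (2019) showed that pairwise independent signs can attain the logarithmic loss in the Rademacher–Menshov inequality, while 4-wise independent variables satisfy Kolmogorov's inequality up to a constant. This suggests that groups of four noise values should be enough. However, the noise values here may depend on one another arbitrarily, and under a second moment assumption the answer is very different. Under the assumptions of Section 2.3 we prove the following.

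1) With independence of each value separately, as stated in that remark, no admissible gains guarantee convergence (Theorem 1).

2) For regular gains and bounded second moments, the series in the abstract is the exact criterion (Theorem 2). For $a_k=1/k$, the condition $\sum a_k^2/b_k^2<\infty$ suffices for all regular radii exactly when the groups have size at least of order $\sqrt k$.

3) For regular gains and bounded noise, we find the exact criterion for every fixed group size (Theorem 3). Here the classical condition suffices for groups of four, but not for groups of three.

The second result rests on Lemmas 2 and 4, which appear to be new. If every $m\ge2$ of $n$ variables have a sign-invariant joint law, then the best constant in Kolmogorov's inequality has order $\log^2(2+n/m^2)$. The threshold $m\approx\sqrt n$ comes from Chebyshev polynomials, as in approximate inclusion-exclusion (Linial and Nisan, 1990) and bounded indistinguishability (Bogdanov et al., 2016).

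Section 2 describes the algorithm and the assumptions. Section 3 contains the results and their proofs, Section 4 gives examples, and Section 5 concludes.

*Notations:* $c$ and $C$ are positive constants that may change between occurrences, and $\asymp$ denotes equality up to such constants. A *sign* is a random variable uniform on $\{-1,1\}$. For $X=(X_1,\dots,X_n)$ put $S^*=\max_l|X_1+\dots+X_l|$. Finally, $\Lambda(n,m)=\log^2(2+n/m^2)$.

## 2. SMOOTHED FUNCTIONAL ALGORITHMS WITH DEPENDENT NOISE

### 2.1 Motivation

At step $k$ the noise $\epsilon_{k+1}$ moves the iterate by $-\gamma_k\eta_k\epsilon_{k+1}$, where $\eta_k$ is the Gaussian perturbation and
$$\gamma_k=a_k/b_k .$$

Call a random vector *$m$-wise symmetric* if the joint law of any $m$ or fewer coordinates is unchanged when any one of them is negated. If any $m$ noise values are jointly independent of the perturbations, then each component of the sequence $\{\gamma_k\eta_k\epsilon_{k+1}\}$ is $m$-wise symmetric. Conversely, every $m$-wise symmetric sequence can be built into such a noise (Lemma 6). The problem is therefore to control the partial sums of these sequences.

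### 2.2 SF Algorithm with Expanding Truncations

Let $\eta_k=[\eta_{1,k},\dots,\eta_{d,k}]^T$, $k\ge1$, be independent standard Gaussian vectors. The gradient estimate is
$$y_{k+1}=\eta_k\,(D_k+\epsilon_{k+1}/b_k),$$
where, in the one-sided and two-sided versions respectively,
$$D_k=\frac{f(x_k+b_k\eta_k)-f(x_k)}{b_k},\qquad D_k=\frac{f(x_k+b_k\eta_k)-f(x_k-b_k\eta_k)}{2b_k}.$$
Thus $\epsilon_{k+1}$ is the difference of the two observation errors, halved in the two-sided version. All results apply to both versions.

Fix $x_1,x^*\in\mathbb R^d$ and positive bounds $M_0<M_1<\cdots$ tending to infinity. Starting from $\sigma_1=0$, set
$$(x_{k+1},\sigma_{k+1})=\begin{cases}(x_k-a_ky_{k+1},\ \sigma_k)&\text{if }\|x_k-a_ky_{k+1}\|\le M_{\sigma_k},\\ (x^*,\ \sigma_k+1)&\text{otherwise.}\end{cases}\tag{1}$$

### 2.3 Assumptions

**A1.** $f$ is continuously differentiable and $\nabla f$ has at most polynomial growth. The only stationary point of $f$ is its global minimizer $x^0$. Moreover, $x^*\ne x^0$ and $f(x^*)<\inf_{\|x\|=c_0}f(x)$ for some $c_0>\|x^*\|$.

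**A2.** $a_k,b_k>0$, $\sum a_k=\infty$, $\sum a_k^2<\infty$ and $b_k\to0$.

**A3.** The noise is nonanticipating: $\eta_k$ is independent of $\mathscr F_k=\sigma(\eta_i,\epsilon_{i+1}:i<k)$.

Let $\{m_k\}$ be nondecreasing positive integers. The noise has *order* $\{m_k\}$ if $(\epsilon_{k+1})_{k\in I}$ is independent of $\{\eta_i:i\le\max I\}$ whenever $|I|\le m_{\min I}$. Order one is the independence hypothesis of Chen and Gao (2015).

Write $\mathcal N_p(m)$ for the class of noises of order $m=\{m_k\}$ that satisfy A3 and $\sup_k\mathrm E|\epsilon_k|^p<\infty$. For $p=\infty$ the last condition is replaced by $\sup_k|\epsilon_k|<\infty$ a.s.

The exact criteria also use a regularity assumption.

**A4.** $\inf_k ka_k>0$. The ratios $a_l/a_k$, $b_l/b_k$ and $m_l/m_k$ are bounded above and away from zero over $k\le l\le2k$.

*Remark 1.* A1 allows both the Lipschitz objectives of Chen and Gao (2015) and quadratics. Their condition on $x^*$ is printed in the opposite direction, which would force a local maximum inside the ball. We use the form in Chen (2002). The condition $x^*\ne x^0$ excludes convergence caused by resetting alone.

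## 3. CONVERGENCE AND DIVERGENCE

Divide the indices into consecutive intervals $W_1,W_2,\dots$, called windows, with $\sum_{k\in W_j}a_k\asymp1$. Put
$$\Delta_j=\max_{l\in W_j}\Big\|\sum_{k\in W_j,\,k\le l}\gamma_k\eta_k\epsilon_{k+1}\Big\| .$$

We need six lemmas. The first is a version of a classical characterization (Wang et al., 1996; Chen, 2002), proved here for completeness.

**Lemma 1.** Under A1–A3, the events $\{x_k\to x^0\}$ and $\{\Delta_j\to0\}$ agree almost surely.

*Proof.* By Gaussian integration by parts, $\mathrm E[\eta_kD_k|\mathscr F_k]$ is the value of $\mathrm E\nabla f(x+b_k\eta_k)$ at $x=x_k$. Hence
$$\eta_kD_k=\nabla f(x_k)+e_{k+1}+v_{k+1},$$
where $e_{k+1}\mathbb 1_{\{\|x_k\|\le R\}}\to0$ for every $R$, and $v_{k+1}\mathbb 1_{\{\|x_k\|\le R\}}$ is a martingale difference with bounded variance. By A2, almost surely $\sum a_kv_{k+1}\mathbb 1_{\{\|x_k\|\le R\}}$ converges for all integers $R$. Fix such a sample path.

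If $x_k\to x^0\ne x^*$, there are finitely many truncations. Summing (1) within a window gives $\Delta_j\to0$.

Conversely, let $\Delta_j\to0$, and interpolate the iterates linearly on the time scale $\sum a_k$. Steps proposed from a bounded set tend to zero. Consider pieces of the path that contain no truncation, lie in a fixed bounded set and start at times tending to infinity. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution of $\dot x=-\nabla f(x)$.

Suppose there are infinitely many truncations. The path then runs infinitely often from $x^*$ to the sphere $\|x\|=c_0$ without truncation. Choose $h$ strictly between $f(x^*)$ and the minimum of $f$ on that sphere. Keep the part of each run after its last visit to $\{f=h\}$. A limit of these parts is a solution that starts in $\{f=h\}$ and stays in $\{f\ge h\}$ for a positive time. This is impossible because $\nabla f\ne0$ on $\{f=h\}$.

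So the iterates are bounded, and each limit point lies on a bounded solution defined on all of $\mathbb R$. Along it $f$ is nonincreasing and $\int\|\nabla f\|^2dt<\infty$. The solution therefore accumulates at $x^0$ as $t\to-\infty$, and hence equals $x^0$ identically. ∎

We use the Rademacher–Menshov inequality (Kashin and Saakyan, 1989): orthogonal variables $X_1,\dots,X_n$ satisfy
$$\mathrm E(S^*)^2\le C\log^2(n+1)\sum_k\mathrm EX_k^2.\tag{2}$$

**Lemma 2.** There is an absolute constant $C$ such that every $m$-wise symmetric vector $(X_1,\dots,X_n)$ with $m\ge2$ satisfies
$$\mathrm P(S^*>\lambda)\le C\lambda^{-2}\Lambda(n,m)\sum_k\mathrm EX_k^2,\qquad\lambda>0 .$$

*Proof.* By scaling, take $\lambda=1$. Put $Q=\sum X_k^2$. In Steps 1–3 assume $m\ge4\sqrt n+6$.

*Step 1: a polynomial cutoff.* Let $h=\lceil\sqrt n\rceil$ and define
$$F(4h^2\sin^2\theta)=\Big(\frac{\sin h\theta}{h\sin\theta}\Big)^2,\qquad0\le\theta\le\pi/2 .$$
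Then $F$ is a polynomial of degree $h-1$, and $0\le F(x)\le\min(1,4/x)$ on $[0,n]$. For $x\le1$ we have $h\theta\le\pi/4$, so $F(x)\ge1/2$. Thus $\Phi=(2F)^4$ has degree at most $4\sqrt n$, and
$$\Phi\ge1\ \text{ on }[0,1],\qquad 0\le\Phi(x)\le C(1+x)^{-4}\ \text{ on }[0,n].\tag{3}$$

*Step 2: localized fourth moments.* For $\delta>0$ put $u_k=\min(X_k^2,\delta)$ and $Y_k=\operatorname{sgn}(X_k)\sqrt{u_k}$. Define
$$T_{ij}=\sum_{i<k<j}Y_k,\qquad U_{ij}=\sum_{i<k<j}u_k,\qquad Z_\delta=\sum_{i<j}u_iu_j\,T_{ij}^4\,\Phi(U_{ij}/\delta).$$
As a polynomial in the $Y_k$, the variable $Z_\delta$ has at most $4\sqrt n+6$ distinct variables in each monomial. Its expectation is therefore unchanged if the $Y_k$ are multiplied by fresh independent signs. Averaging over those signs replaces $T_{ij}^4$ by at most $3U_{ij}^2$. Since $U_{ij}/\delta\le n$, (3) gives
$$\mathrm EZ_\delta\le C\delta^2\,\mathrm E\sum_iu_i\sum_{j>i}\frac{u_j}{(1+U_{ij}/\delta)^2}\le C\delta^3\,\mathrm EQ .\tag{4}$$
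For the last inequality, $u_j\le\delta$ bounds the inner sum by $4\int_0^\infty(1+x/\delta)^{-2}dx=4\delta$.

*Step 3: chaining on a random clock.* Let $\tau_l=\sum_{k\le l}X_k^2$. Let $G$ be the piecewise linear function on $[0,Q]$ with $G(\tau_l)=X_1+\dots+X_l$ for $0\le l\le n$. For a continuous function on an interval of length $Q\le1$, the inequality of Garsia et al. (1970) gives
$$\sup_t|G(t)-G(0)|^4\le C\iint\frac{|G(t)-G(s)|^4}{|t-s|^{5/2}}\,ds\,dt.\tag{5}$$

Suppose $0<t-s\le\delta$, with $s\in[\tau_{i-1},\tau_i]$, $t\in[\tau_{j-1},\tau_j]$ and $i<j$. Then $Y_k=X_k$ for $i<k<j$, $U_{ij}\le\delta$, and
$$|G(t)-G(s)|\le|T_{ij}|+2\sqrt\delta .$$
For given $i,j$, these pairs $(s,t)$ have area at most $u_iu_j$. If instead $s$ and $t$ lie in the same cell, the increment is at most $\sqrt\delta$. Consequently
$$\iint_{0<t-s\le\delta}|G(t)-G(s)|^4\,ds\,dt\le C(Z_\delta+\delta^3Q).$$
Split the integral in (5) over the scales $\delta=1,\frac12,\frac14,\dots$ and apply (4):
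$$\mathrm E\big[(S^*)^4\mathbb 1_{\{Q\le1\}}\big]\le C\sum_\delta\delta^{1/2}\,\mathrm EQ\le C\,\mathrm EQ .$$
Since $\mathrm P(Q>1)\le\mathrm EQ$, we obtain $\mathrm P(S^*>1)\le C\,\mathrm EQ$.

*Step 4: general $m$.* Split the indices into consecutive blocks of length $\lfloor(m-6)^2/16\rfloor$ if $m\ge10$, and of length one otherwise. The last block may be shorter. There are at most $1+Cn/m^2$ blocks. Their sums are orthogonal, so (2) controls the partial sums at block ends. Within each block use Steps 1–3, or Chebyshev's inequality for length one. A union bound finishes the proof. ∎

The next construction follows Menshov's Hilbert-kernel example and its adaptation to signs by Narayanan (2019).

**Lemma 3.** There is an absolute constant $L_0$ with the following property. For integers $H\ge L\ge L_0$ with $H$ even, there are $LH$ signs, 3-wise independent, such that
$$\mathrm P(S^*\ge cH\log L)\ge cL/H .$$

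*Proof.* For $1\le J,i\le L$ put
$$o_{Ji}=\frac1{L\sin(\pi(J-i+\frac12)/L)} .$$
This matrix is orthogonal. Its columns have unit length because $\sum_{J=1}^L\csc^2(x+\pi J/L)=L^2\csc^2(Lx)$. They are mutually orthogonal because $\csc x\csc y=(\cot x-\cot y)/\sin(y-x)$ and $\cot$ has period $\pi$. Also, $\sin x\le x$ gives $\sum_{i\le J}o_{Ji}\ge\pi^{-1}\log J$.

Arrange the variables in $L$ consecutive groups of size $H$, and let $\theta=L/(L+H-1)$.

- With probability $\theta$, choose $J$ uniformly. Given $J$, draw independent $\pm1$ variables, with mean $o_{Ji}$ in group $i$.
- Otherwise, fill the groups independently with uniformly chosen $\pm1$ strings of sum zero.

The product of two variables from different groups has mean zero. Within one group its mean is $\theta/L-(1-\theta)/(H-1)=0$. Multiplying all variables by one independent sign makes the odd moments vanish and leaves $S^*$ unchanged. This gives 3-wise independence.

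In the first alternative, given $J\ge L/2$, the sum of the first $J$ groups before that multiplication has mean at least $\pi^{-1}H\log(L/2)$ and variance at most $H^2$. Chebyshev's inequality and $\theta\ge L/(2H)$ prove the claim. ∎

We now show that Lemma 2 is sharp. The idea is to scatter the signs of Lemma 3 among many zeros, and then cancel their correlations on rare events that cost little variance. Correcting Fourier coefficients one at a time is an idea of Alon et al. (2003). Interpolation at squares appears in Špalek (2008).

**Lemma 4.** For all $n\ge1$ and $m\ge2$ there is an $m$-wise symmetric vector $(X_1,\dots,X_n)$ such that, with absolute constants,
$$\mathrm P(S^*\ge1)\ge c,\qquad\max_k\mathrm EX_k^2\le\frac{C}{n\Lambda(n,m)} .$$

*Proof.* If $n/m^2$ is below a large absolute constant, take independent signs multiplied by $2/\sqrt n$ and use the Paley–Zygmund inequality. Otherwise we use $N$ blocks of length $B=\lfloor n/N\rfloor$, with $N$ chosen below. Any remaining coordinates are zero.

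*Step 1: measures on one block.* Let $\rho_{z,s}$ be the uniform law on the strings in $\{-1,0,1\}^B$ with $z$ nonzero entries and sum $s$. For a positive integer $t$ with $z=2t^2-1\le B$, let $\alpha_t$ be the uniform law on all strings with $z$ nonzero entries. Define the signed measure
$$\beta_t=\frac1{2t^2}\sum_{s=1,3,\dots,2t-1}(\rho_{z,s}-\rho_{z,-s}).$$
The law $\alpha_t$ is invariant under all sign changes, and $\rho_{1,\pm1}=\alpha_1\pm\beta_1$. By Stirling's formula, a sum of $2t^2-1$ independent signs takes each odd value in $(-2t,2t)$ with probability at least $c/t$. Hence, pointwise,
$$|\beta_t|\le(C_1/t)\,\alpha_t\tag{6}$$
for an absolute constant $C_1\ge1$.

We claim that if $g$ depends on $l$ coordinates, then $\int g\,d\beta_t$ is a polynomial in $t^2$ of degree at most $l$. The hypergeometric formula shows that $\int g\,d\rho_{z,s}$ is a polynomial in $(z,s)$ of total degree at most $l$. Only monomials $z^is^e$ with $e$ odd contribute to $\beta_t$. The sum $1^e+3^e+\dots+(2t-1)^e$ is the polynomial $R$ of degree $e+1$ determined by
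$$R(0)=0,\qquad R(t)-R(t-1)=(2t-1)^e .$$
For odd $e$, the polynomial $R(-t)$ satisfies the same relations. So $R$ is even and divisible by $t^2$, which proves the claim.

*Step 2: parameters.* For even $L$ put $N=L^2$ and $K=\lceil4C_1^2N^2\rceil$. Choose the largest even $L$ with $2NK^2(m+1)^2\le n$. Then $N^5\asymp n/m^2$, so $L\ge L_0$ and $\log^2N\asymp\Lambda(n,m)$.

Let $M=m+1$ and $t_j=Kj$ for $1\le j\le M$. Note that $2t_j^2\le B$. Lagrange interpolation gives weights $w_j$ such that
$$R(1)=\sum_{j=1}^Mw_jR(t_j^2)\tag{7}$$
for every polynomial $R$ of degree at most $m$. They satisfy
$$|w_j|=\prod_{i\ne j}\frac{K^2i^2-1}{K^2|i^2-j^2|}\le\frac{2\,(M!)^2}{(M-j)!\,(M+j)!}\le2 .\tag{8}$$

*Step 3: scattering and correction.* Take $\zeta_1,\dots,\zeta_N$ from Lemma 3 with $H=L$, and write $\hat\zeta(I)=\mathrm E\prod_{i\in I}\zeta_i$. Place $\zeta_i$ at an independent uniform position of block $i$, with zeros elsewhere.

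For a measure $\kappa$ on one block, let $\kappa^I$ be the product measure with factor $\kappa$ on the blocks in $I$ and factor $\alpha_1$ on the others. The scattered vector has law
$$\mu_0=\mathrm E\bigotimes_{i=1}^N(\alpha_1+\zeta_i\beta_1)=\alpha_1^{\otimes N}+\sum_{|I|\ge4}\hat\zeta(I)\,\beta_1^I .$$
Define the correction
$$\nu=\sum_{|I|\ge4}\sum_{j=1}^M\Big[2(C_1/t_j)^{|I|}\alpha_{t_j}^I-\hat\zeta(I)\,w_j\,\beta_{t_j}^I\Big].$$
By (6) and (8), every bracket is a nonnegative measure.

Let $g$ depend on at most $m$ coordinates. It is a linear combination of products over blocks, so by Step 1, $\int g\,d\beta_t^I$ is a polynomial in $t^2$ of degree at most $m$. By (7), all the $\beta$ terms cancel in $\int g\,d(\mu_0+\nu)$. Thus $\mu_0+\nu$ has the same $m$-dimensional marginals as the sign-invariant measure
$$\alpha_1^{\otimes N}+\sum_{|I|\ge4}\sum_{j=1}^M2(C_1/t_j)^{|I|}\alpha_{t_j}^I .\tag{9}$$

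*Step 4: the cost of the correction.* Since $C_1N/t_j\le1/2$,
$$\sum_{j}\sum_{|I|\ge4}2(C_1/t_j)^{|I|}\cdot2t_j^2\le\frac{8C_1^4N^4}{K^2}\sum_j\frac1{j^2}\le1 .$$
Hence (9) has total mass between 1 and 2, and the square of each coordinate has integral at most $2/B$.

Normalize $\mu_0+\nu$ to a probability measure. It is $m$-wise symmetric and dominates $\mu_0/2$. Under it $\mathrm EX_k^2\le4N/n$ and $\mathrm P(S^*\ge c\sqrt N\log N)\ge c$. Dividing $X$ by $c\sqrt N\log N$ completes the proof. ∎

The following duality argument is of the kind used by O'Donnell and Zhao (2018).

**Lemma 5.** For integers $r\ge1$, $n\ge4$ and for $0<b\le1$, there are $n$ signs, $(2r+1)$-wise independent, such that
$$\mathrm P(S^*\ge nb/4)\ge c_r\min\{1,(nb^2)^{-r}\}.$$

*Proof.* Let $\mu$ be the product law on $\{-1,1\}^n$ with coordinate means $\theta=\max(b,2/\sqrt n)$. Chebyshev's inequality gives $\mu(S^*\ge nb/4)\ge1/2$.

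Let $\upsilon$ be the uniform law. A multilinear polynomial $g$ of degree at most $2r$ satisfies $\|g\|_{L^2(\upsilon)}\le3^{2r}\|g\|_{L^1(\upsilon)}$ (O'Donnell, 2014, Chapter 9). Applying the Cauchy–Schwarz inequality to its coefficients gives
$$\Big|\int g\,d\mu\Big|\le\Big(\sum_{|I|\le2r}\theta^{2|I|}\Big)^{1/2}\|g\|_{L^2(\upsilon)}\le A\|g\|_{L^1(\upsilon)},\qquad A=C_r(n\theta^2)^r .$$
By the Hahn–Banach theorem there is $\phi$ with $|\phi|\le A$ and $\int g\,d\mu=\int g\phi\,d\upsilon$ for all such $g$. Then $\mu/A+(1-\phi/A)\upsilon$ is a probability law of $2r$-wise independent signs that dominates $\mu/A$. Finally, multiply all coordinates by one independent sign. ∎

From now on, whenever A4 holds we use the windows $W_j=[k_j,k_{j+1})$ given by
$$k_1=1,\qquad n_j=\lceil1/a_{k_j}\rceil,\qquad k_{j+1}=k_j+n_j .$$
Since $k_{j+1}\le Ck_j$, the sequences $a_k,b_k,m_k$ vary by bounded factors on $[k_j,k_{j+1}]$. In particular, for $k\in W_j$,
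$$V_j:=a_{k_j}/b_{k_j}^2\asymp n_j\gamma_k^2\asymp\frac1{n_jb_k^2}.\tag{10}$$

**Lemma 6.** Assume A2 and A4. For all large $j$, let $(X_k)_{k\in W_j}$ be $m_{k_{j+1}}$-wise symmetric, with maximal partial sum $S_j^*$. Suppose $\sum_j\mathrm P(S_j^*\ge\delta)=\infty$ for some $\delta>0$. Take these vectors independent of each other and of the perturbations, and put $X_k=0$ on the remaining windows. Then
$$\epsilon_{k+1}=\operatorname{sgn}(\eta_{1,k})\,X_k/\gamma_k$$
satisfies A3 and has order $\{m_k\}$. For this noise, $\mathrm P(x_k\to x^0)=0$ whenever A1 holds.

*Proof.* A3 is immediate. If $|I|\le m_{\min I}$, the law of $(X_k)_{k\in I}$ is sign-invariant. Hence $(\epsilon_{k+1})_{k\in I}$ is independent of the entire perturbation sequence.

The first component of $\gamma_k\eta_k\epsilon_{k+1}$ is $|\eta_{1,k}|X_k$. Condition on $X$ with $S_j^*\ge\delta$. Let $Y=\sum|\eta_{1,k}|X_k$, summed over an initial segment of $W_j$ that attains $S_j^*$. Conditionally, $\mathrm EY^2\ge(\mathrm EY)^2\ge2\delta^2/\pi$, and independence of the summands gives $\mathrm EY^4\le C(\mathrm EY^2)^2$. The Paley–Zygmund inequality yields
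$$\mathrm P(\Delta_j\ge\delta/2)\ge c\,\mathrm P(S_j^*\ge\delta).$$
The $\Delta_j$ are independent, so the Borel–Cantelli lemma and Lemma 1 finish the proof. ∎

We can now prove the main results.

**Theorem 1.** Assume A1 and A2, and let $\chi$ be a sign independent of the perturbations. Consider either the bounded noise $\epsilon_{k+1}=\chi\operatorname{sgn}(\eta_{1,k})$ or the Gaussian noise $\epsilon_{k+1}=\chi\eta_{1,k}$. The noise is i.i.d., centered and nonanticipating, and each of its values is independent of the entire perturbation sequence. Nevertheless $\mathrm P(x_k\to x^0)=0$.

*Proof.* The stated properties follow from the symmetry of $\chi$ and $\eta_{1,k}$. With $e=1$ or $e=2$ respectively,
$$\Delta_j\ge\sum_{k\in W_j}a_k|\eta_{1,k}|^e/b_k .$$
By A2, $\sum a_k(|\eta_{1,k}|^e-\mathrm E|\eta_{1,k}|^e)$ converges a.s. So $\sum_{W_j}a_k|\eta_{1,k}|^e$ is eventually bounded away from zero. Since $b_k\to0$, we get $\Delta_j\to\infty$. Apply Lemma 1. ∎

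Call a series *decisive* for a class of noises if both of the following hold.

- If it converges, then $x_k\to x^0$ a.s. for every noise in the class and every objective satisfying A1.
- If it diverges, then the class contains a single noise for which $\mathrm P(x_k\to x^0)=0$ for every objective satisfying A1.

**Theorem 2.** Assume A2, A4 and $m_k\ge2$. The series
$$\sum_k\frac{a_k^2}{b_k^2}\log^2\Big(2+\frac1{a_km_k^2}\Big)\tag{11}$$
is decisive for $\mathcal N_2(m)$.

*Proof.* Put $\Lambda_j=\Lambda(n_j,m_{k_j})$. By (10), the series (11) converges exactly when $\sum V_j\Lambda_j$ does.

On $W_j$, each component of $\{\gamma_k\eta_k\epsilon_{k+1}\}$ is $m_{k_j}$-wise symmetric, with second moments at most $C\gamma_k^2$. Lemma 2 gives $\mathrm P(\Delta_j>\delta)\le C\delta^{-2}V_j\Lambda_j$. If (11) converges, then $\Delta_j\to0$ a.s., and Lemma 1 applies.

If (11) diverges, take the vector of Lemma 4 for $(n_j,m_{k_{j+1}})$. Multiply it by an independent Bernoulli variable with mean $\theta_j=\min(1,V_j\Lambda_j)$. Then
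$$\sum_j\mathrm P(S_j^*\ge1)\ge c\sum_j\theta_j=\infty,\qquad\mathrm EX_k^2\le CV_j/n_j\le C\gamma_k^2 .$$
Lemma 6 produces the required noise in $\mathcal N_2(m)$. ∎

**Corollary 1.** Let $a_k=1/k$, and let $m_k\ge2$ satisfy the ratio condition in A4. The following are equivalent.

(i) For all $\{b_k\}$ satisfying A2, A4 and $\sum a_k^2/b_k^2<\infty$, the algorithm converges a.s. to $x^0$ under A1 for every noise in $\mathcal N_2(m)$.

(ii) $\inf_km_k/\sqrt k>0$.

*Proof.* Under (ii) the logarithm in (11) is bounded, which gives (i).

If (ii) fails, choose $j_1<j_2<\cdots$ with $\Lambda_{j_i}\ge i^2$. Here $k_j=2^{j-1}$. Define
$$V_j=\sum_ii^{-2}(2/3)^{|j-j_i|},\qquad b_k=(k_jV_j)^{-1/2}\quad(k\in W_j).$$
Since $2/3\le V_{j+1}/V_j\le3/2$, A2 and A4 hold. Moreover $\sum V_j<\infty$ and $\sum V_j\Lambda_j=\infty$. By Theorem 2, (i) fails. ∎

**Theorem 3.** Assume A2 and A4, and let $m_k=m$ be constant.

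(a) For $m\in\{2,3\}$, the series $\sum_k(a_k/b_k)^2\log^2(1/b_k)$ is decisive for $\mathcal N_\infty(m)$.

(b) For $m\ge4$ and $2<p\le\infty$, put $q=\min(p,2\lfloor m/2\rfloor)$. The series $\sum_ka_k(a_k/b_k^2)^{q/2}$ is decisive for $\mathcal N_p(m)$.

*Proof.* Write $n=n_j$ and $b=b_{k_j}$, with $j$ large. The two series converge together with $\sum V_j\log^2(1/b)$ and $\sum V_j^{q/2}$, respectively.

Replacing each $\epsilon_k$ by $\epsilon_k\mathbb 1_{\{|\epsilon_k|\le R\}}$ preserves the order of the noise. To prove $\Delta_j\to0$ when $p=\infty$, we may therefore assume $|\epsilon_k|\le R$ and afterwards let $R\to\infty$.

*(a), convergent series.* Cut $W_j$ into at most $1+b^{-2}$ pieces of length at most $\lceil nb^2\rceil$. By (2), the largest partial sum at the ends of the pieces has second moment at most $CV_j\log^2(1/b)$. It thus tends to zero a.s.

Within a piece, partial sums are bounded by $R\sum\gamma_k\|\eta_k\|$. The sum of $\gamma_k$ over the piece is $O(b+\gamma_{k_j})$, which tends to zero. Also, $\sum_k\gamma_k(\|\eta_k\|-\mathrm E\|\eta_k\|)$ converges a.s. because $\sum\gamma_k^2<\infty$. Hence $\Delta_j\to0$.

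*(a), divergent series.* Apply Lemma 3 with
$$L=\big\lfloor\min\{b^{-1}\log(1/b),\ \sqrt n/2\}\big\rfloor,\qquad H=2\lfloor n/(2L)\rfloor .$$
Since $(\log x)/x$ decreases for large $x$, we have $H\log L\ge cnb$. Multiply the signs by $\gamma_{k_j}\asymp1/(nb)$ and pad with zeros. Then
$$\mathrm P(S_j^*\ge c)\ge cL^2/n\ge c\min\{1,V_j\log^2(1/b)\},$$
and Lemma 6 gives a uniformly bounded noise.

*(b), convergent series.* Let $r=\lfloor m/2\rfloor$. For an interval $I\subset W_j$, let $S_I$ be one component of $\sum_{k\in I}\gamma_k\eta_k\epsilon_{k+1}$. Split each noise value according to whether its modulus exceeds $\lambda$. Both resulting sequences of summands are $m$-wise symmetric.

The sum of the large parts has second moment at most $C\gamma_{k_j}^2|I|\lambda^{2-q}$. By Khintchine's inequality, the sum of the small parts has $2r$-th moment at most $C(\gamma_{k_j}^2|I|)^r\lambda^{2r-q}$. Therefore
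$$\mathrm P\big(|S_I|>\lambda\gamma_{k_j}|I|^{1/2}\big)\le C\lambda^{-q}.$$

Every initial segment of $W_j$ is a disjoint union of dyadic intervals, at most one from each level. Level $l\ge0$ has at most $2^{l+1}$ intervals, each of length at most $n2^{-l}$. Allowing the deviation $c\delta/(l+1)^2$ at level $l$ gives
$$\mathrm P(\Delta_j>\delta)\le C\delta^{-q}V_j^{q/2}\sum_l2^{l(1-q/2)}(l+1)^{2q}.$$
The last sum is finite because $q>2$. Hence $\Delta_j\to0$ a.s.

*(b), divergent series.* If $q=2r$, multiply the signs of Lemma 5 by $\gamma_{k_j}$. Then $\mathrm P(S_j^*\ge c)\ge c\min(1,V_j^r)$, and Lemma 6 gives a uniformly bounded noise.

If $q=p$, take independent signs times $2/\sqrt n$, all multiplied by one independent Bernoulli variable with mean $\theta_j=\min(1,V_j^{p/2})$. Then $\mathrm P(S_j^*\ge1)\ge c\theta_j$ and $\mathrm E|X_k/\gamma_k|^p\le C$, so Lemma 6 applies again. ∎

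## 4. EXAMPLES

The first example uses the objective and gains of the first experiment of Chen and Gao (2015): $f(x)=(x-2)^2$, $a_k=1/k$, $b_k=k^{-0.2}$ and $x^*=5$. By Theorem 2, every noise of order two with bounded second moments gives $x_k\to2$ a.s. By Theorem 1, white Gaussian noise of order one can prevent this.

Order one can also produce a wrong limit. The noise $\epsilon_{k+1}=\chi b_k\eta_k$ tends to zero a.s. and in mean square. It turns (1) into the noise-free algorithm for $f(x)+\chi x$, so $x_k\to2-\chi/2$. Moreover, the objective $f$ with $\chi=1$ and the objective $f(x)+2x$ with $\chi=-1$ produce identical data $\{\eta_k,y_{k+1}\}$. No other use of these data can therefore be consistent for both.

For the second example take $a_k=1/k$ and $b_k=k^{-1/2}\log(k+1)$, so that $\sum a_k^2/b_k^2<\infty$. For bounded noise, order three does not guarantee convergence, and order four does. Order four also suffices under any bounded moment of exponent $p>2$. With only bounded second moments, the order $m_k=\max(2,\lfloor k^\theta\rfloor)$ guarantees convergence if and only if $\theta\ge1/2$.

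Finally, take $a_k=k^{-0.6}$ and $b_k=k^{-0.25}$, for which $\sum a_k^2/b_k^2=\infty$. By Theorems 1 and 3, convergence holds for all bounded noise of order $m$ exactly when $m\ge10$.

## 5. CONCLUSION

The tolerance of the SF algorithm to arbitrary noise depends on how many noise values are jointly independent of the perturbations. One value at a time is never enough. For regular gains we obtained necessary and sufficient conditions in both noise classes considered by Chen and Gao (2015). Their gain condition suffices at order four for bounded noise. Under bounded second moments and steps $1/k$, it suffices for all regular radii exactly when the order is at least a constant times $\sqrt k$.

It remains open to find the exact criterion without A4, and to determine how the order of the noise affects the almost sure rate of convergence.
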